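# Tight Bounds for Stochastic Gradient Descent on Smooth Convex Losses under Limited Independence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A stability bound for stochastic gradient descent (SGD) has two ingredients: no single input has much influence on the output, and the inputs are independent. The first has been studied closely. The second is often an idealization, since examples may be selected by a hash function or a generator with a short seed. For estimating a mean, pairwise independence gives the same variance as full independence. How much independence does SGD need?

London [13, 14], building on Elisseeff et al. [6] and Hardt et al. [9], showed that SGD on a smooth, strongly convex loss is stable with respect to both the training data and the sampled indices. He deduced an $O(1/\sqrt n)$ generalization bound that does not involve the condition number. Later work sharpened the underlying inequalities [8, 4, 19] and their PAC-Bayesian versions [23]. These results all assume independent data, and London's bound also assumes a product measure on the indices.

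We determine what happens when the $T$ examples that SGD visits are only *$k$-wise independent*. For convex, Lipschitz, smooth losses, with London's step sizes or a constant step size, the root-mean-square distance between SGD and gradient descent can exceed its classical bound by a factor of order

$$\nu^{1/4},\qquad \nu=\max\{1,\min\{\kappa,\ T/k,\ T^{2/3}\}\},$$

and by no more. Here $\kappa$ is an effective condition number. The upper bound is dimension-free and holds for all $2\le k\le T$. The lower bound uses dimension $O(T^4)$ and holds for $k$ up to a small constant fraction of $T$. In that range we obtain two tight rates.

- **Generalization.** Consider one pass over $n$ pairwise independent examples, on a strongly convex loss with condition number $\kappa\le n$. In normalized units, the worst-case expected generalization error is $\Theta(\min\{\kappa^{3/2}/n,\ \kappa^{1/4}/\sqrt n,\ n^{-1/3}\})$, although the algorithm is $O(1/n)$-uniformly stable. For $k=o(n)$, the rate $O(1/\sqrt n)$ survives if and only if $\kappa=O(n^{1/3}+\sqrt k)$.
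- **Optimization.** On smooth convex losses, SGD with the best constant step size has worst-case error $\Theta(\min\{T^{-2/7},(kT)^{-1/6}\})$, for the last iterate and for uniform or suffix averages. Thus even $k$ proportional to $T$ can give $T^{-1/3}$ in place of the classical $T^{-1/2}$.

The upper bound also yields a risk bound, with no KL divergence term, for all data-dependent sampling distributions that are $k$-wise uniform.

## 2 Preliminaries

We use the notation of [13]. A dataset $S=(z_1,\dots,z_n)$ consists of examples with marginal distribution $\mathbb D$. An algorithm $\mathcal A$ maps $S$ and hyperparameters $\theta\in\Theta$ to a hypothesis. Its risk and empirical risk under a loss $L$ are $R(S,\theta)$ and $\hat R(S,\theta)$, and $G\triangleq R-\hat R$ is the generalization error. Writing a distribution in place of $\theta$ denotes an expectation.

For SGD, $\theta\in\{1,\dots,n\}^T$, the *visited examples* are $X_t\triangleq z_{\theta_t}$, and

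$$\mathbf w_t=\mathbf w_{t-1}-\frac1{\alpha_t}\nabla L(\mathbf w_{t-1},X_t),\qquad \alpha_t\triangleq\gamma t+\alpha_0. \tag{1}$$

**Assumption 1.** Each $L(\cdot,z)$ is $\gamma$-strongly convex and $\sigma$-smooth on $\mathbb R^d$, where $0\le\gamma\le\sigma\le\alpha_0$ and $\sigma>0$. There is a closed convex set $\mathcal H\ni\mathbf w_0$, mapped into itself by every update, on which $\|\nabla L\|\le\lambda$.

We take $L$ to be measurable and the risk to be finite. The choice $\alpha_0=\sigma$ gives London's "staircase" step sizes, and $\gamma=0$ gives any constant step size $\eta\le1/\sigma$.

**Definition 1.** The sequence $X_1,\dots,X_T$ is *$k$-wise independent with law $\mu$* if any $k$ of its terms have joint distribution $\mu^k$. It is *$k$-wise uniform* if, in addition, $\mu$ is uniform.

This covers one pass over $k$-wise independent data, where $\mu=\mathbb D$. It also covers $k$-wise uniform indices into a fixed dataset, where $\mu$ is the empirical distribution.

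Let $F(\mathbf w)\triangleq\mathbb E_{z\sim\mu}L(\mathbf w,z)$, and let $\bar{\mathbf w}_t$ be gradient descent on $F$ with the same start and step sizes. Define

$$\beta\triangleq\frac{\lambda^2}{\alpha_T},\qquad \kappa\triangleq\frac{\sigma T}{\alpha_T},\qquad \nu\triangleq\max\{1,\min\{\kappa,T/k,T^{2/3}\}\},$$

$$\Gamma\triangleq\beta\min\{\sqrt T\,\nu^{1/4},\ (1+\kappa)\sqrt\nu\}.$$

For the staircase schedule with $\sigma\le\gamma T$, the quantities $\beta$ and $\kappa$ are within a factor of two of $\lambda^2/(\gamma T)$ and $\sigma/\gamma$.

A *monotone average* is a convex combination $\sum_t\omega_t\mathbf w_t$ with fixed weights $\omega_1\le\dots\le\omega_T$. The last iterate, suffix averages and the uniform average are examples.

**Relationship to other models of dependence** Stability and online-to-batch bounds are known for mixing processes [17, 1]. Convergence rates for general example orders [15, 11] assume that gradient errors over a window are small uniformly in $\mathbf w$, or conditionally on the past. Limited independence does not supply these conditions, because the first $k$ examples may determine all the others. Park et al. [20] bound the generalization error of constant-step SGD for every index sequence, but require independent data. We know of no earlier tight bounds for SGD under Definition 1.

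## 3 Stability

An algorithm is *$(\beta_{\mathcal Z},\beta_\Theta)$-uniformly stable* with respect to a distribution $\mathbb P$ on $\Theta$ if two conditions hold at every test point [13]:

- Replacing one training example changes the loss, averaged over $\theta\sim\mathbb P$, by at most $\beta_{\mathcal Z}$.
- Replacing one coordinate of $\theta$ changes the loss by at most $\beta_\Theta$.

Under Assumption 1, replacing one visited example changes the loss of SGD by at most $2\beta$ [13, Lemma 1].

For i.i.d. data, a bounded loss and a product measure $\mathbb P$, London's Theorem 2 turns $(O(1/n),O(1/T))$-stability with $T\ge n$ into $G=O(1/\sqrt n)$ with high probability. An elementary coding argument shows that stability alone gives nothing of the kind under limited independence.

**Proposition 1.** *For all $n$ and $1\le k<T$, there are a $k$-wise uniform $\mathbb P$ on a product of $T$ finite sets, a loss in $[0,1]$, and a $(0,1/(T-k))$-uniformly stable algorithm such that $G(S,\theta)=1/2$ with probability $1/2$ on i.i.d. data.*

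The proof is in Appendix A.1.

### 3.1 When Limited Independence Suffices

SGD has more structure than a general stable algorithm, since it composes nonexpansive maps of Euclidean space. This is enough for concentration.

**Theorem 1.** *Suppose Assumption 1 holds and the visited examples are $k$-wise independent with law $\mu$, where $2\le k\le T$. Then, for every $t\le T$,*

$$\mathbb E\|\mathbf w_t-\bar{\mathbf w}_t\|^2\le\frac{80\,\lambda^2T\sqrt\nu}{\alpha_t^2}. \tag{2}$$

The proof is in Appendix A.2. For independent examples, the classical bound at time $T$ is $\lambda^2T/\alpha_T^2$. To obtain the term $T/k$ in $\nu$, we track the variance of the iterate conditioned on a small, randomly refreshed reservoir of past examples.

### 3.2 A Matching Construction

All three terms in $\nu$ are attained. Put $\nu_0\triangleq10^{16}$; we have not optimized constants.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\lambda,\sigma>0$, $0\le\gamma\le\sigma\le\alpha_0$, and integers $2\le k\le T/\nu_0$. There are a number $q\le2T^4$, a $k$-wise uniform sequence on $q$ examples, and a loss on $\mathbb R^q$ satisfying Assumption 1, with $\mathbf w_0$ a minimizer of $F$, for which the following hold both in expectation and with probability at least $1-T^{-2}$.*

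*(a)* $\|\mathbf w_T-\bar{\mathbf w}_T\|^2\ge c\,\lambda^2T\sqrt\nu/\alpha_T^2$.

*(b)* $F(\mathbf w_T)-\frac1T\sum_{t}L(\mathbf w_T,X_t)\ge c\,\Gamma$.

*(c) If $\nu\ge\nu_0$, then $F(\mathbf w_T)-\min F\ge c\,\Gamma$. If also $\gamma=0$, this holds for every monotone average.*

*When $\gamma>0$, the loss can be taken to lie in $[0,M]$ on $\mathcal H$, with $M=O(\lambda^2/\gamma)$.*

The proof is in Appendices A.3 and A.4. The visited examples form a codeword, so the past determines the future. Each example pushes the iterate along its own coordinate. The loss repeatedly rotates the accumulated displacement onto the coordinates of an upcoming block of examples, so that successive blocks push in the same direction. After $N$ blocks, the squared displacement has gained a factor of order $N$.

Three constraints limit the rotation. Smoothness requires $N^2\lesssim\kappa$, overlaps between codewords require $N^2\lesssim T/k$, and the gradient bound requires $N^3\lesssim T$.

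Penalizing a direction only on unseen examples is an idea of Shalev-Shwartz et al. [21] and Feldman [7]. Steering a gradient method into such a direction appears in [2, 12]; Livni [12] does so by convex interpolation [22] along a prescribed trajectory. Those lower bounds exploit instability on nonsmooth losses. Here the loss is smooth and SGD remains stable.

## 4 Risk Bounds

We apply these results first to dependent data and then to dependent indices. The proofs are in Appendix A.5.

### 4.1 Generalization under Limited Independence

Take $T=n$ and $\theta=(1,\dots,n)$. A point mass is a product measure, and SGD is then $(2\beta,2\beta)$-uniformly stable. On i.i.d. data, London's bound applies and $\mathbb E\,G\le2\beta$.

**Theorem 3.** *Suppose Assumption 1 holds and $S$ is $k$-wise independent with law $\mathbb D$, where $2\le k\le n$. One pass of SGD in the given order satisfies*

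$$\mathbb E\,G(S,\theta)\le40\,\Gamma .$$

*If $L\in[0,M]$ on $\mathcal H$, then also $\mathbb E|G(S,\theta)|\le40\,\Gamma+M/(2\sqrt n)$. Conversely, for all parameter values with $k\le n/\nu_0$, some instance has $G(S,\theta)\ge c\,\Gamma$, both in expectation and with probability at least $1-n^{-2}$.*

For the staircase schedule with $\sigma\le\gamma n$ and $k=2$, the worst case is therefore

$$\sup\mathbb E\,G=\Theta\!\left(\frac{\lambda^2}{\gamma}\min\left\{\frac{\kappa^{3/2}}n,\ \frac{\kappa^{1/4}}{\sqrt n},\ \frac1{n^{1/3}}\right\}\right).$$

For general $k=o(n)$, substitution shows that $\Gamma=O(\lambda^2/(\gamma\sqrt n))$ exactly when $\kappa=O(n^{1/3}+\sqrt k)$.

Exact empirical risk minimization does not lose this rate. The empirical and population minimizers, $\hat{\mathbf w}$ and $\mathbf w^\star$, lie in $\mathcal H$ as limits of gradient descent, and they satisfy $\|\hat{\mathbf w}-\mathbf w^\star\|\le\|\nabla\hat R(\mathbf w^\star)\|/\gamma$. Under pairwise independence, the right side has mean square at most $\lambda^2/(\gamma^2n)$. The expected generalization error of $\hat{\mathbf w}$ is thus at most $2\lambda^2/(\gamma\sqrt n)$ for every $\kappa$.

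### 4.2 Sampling with Limited Independence

With independent sampling, averaged SGD minimizes a convex Lipschitz objective at rate $O(T^{-1/2})$ [18]. Under limited independence, tuning a constant step size cannot restore this rate.

**Corollary 1.** *Consider problems satisfying Assumption 1 with $\gamma=0$ and $\lambda=\sigma=1$, in which $F$ has a minimizer within distance $1$ of $\mathbf w_0$. There is an absolute constant $c'>0$ such that, for $2\le k\le c'T$,*

$$\inf_{\eta\in(0,1],\ \omega}\ \sup\ \mathbb E\Big[F\Big(\sum_t\omega_t\mathbf w_t\Big)-\min F\Big]=\Theta\big(\min\{T^{-2/7},(kT)^{-1/6}\}\big).$$

*The infimum is over constant step sizes and monotone averages. The supremum is over problems and $k$-wise independent sequences. The same rate holds for each fixed monotone average.*

The lower bound already holds for $k$-wise uniform indices into a fixed dataset of $O(T^4)$ examples.

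Theorem 1 holds for every dataset, so the sampling distribution may also depend on the data.

**Corollary 2.** *Suppose Assumption 1 holds and $L\in[0,M]$ on $\mathcal H$. With probability at least $1-\delta$ over $S\sim\mathbb D^n$, every $k$-wise uniform posterior $\mathbb Q$ on $\{1,\dots,n\}^T$, with $2\le k\le T$, satisfies*

$$G(S,\mathbb Q)\le18\,\beta\sqrt T\,\nu^{1/4}+O\!\left(\frac{\beta T}n\ln\frac e\delta+M\sqrt{\frac{\ln(e/\delta)}n}\right).$$

Such posteriors can be far from the uniform prior. For example, if $T=n$ is prime, a uniformly random affine sequence modulo $n$ has KL divergence $(n-2)\ln n$. The bounds of [13, 14, 23] with that prior are then vacuous.

## 5 Discussion

We have found, up to constants, what $k$-wise independence costs SGD on smooth convex losses when $k$ is at most a small constant fraction of $T$. The condition number, which is absent from the stability bound, determines whether the bound's rate survives.

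Several questions remain. Our lower bound does not cover $k$ close to $T$. It draws from about $T^4$ examples, so it does not address many passes over a small dataset, and we do not claim that Corollary 2 is tight. Finally, like [13], we treat SGD without projections.

## References

[1] A. Agarwal and J. Duchi. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1), 2013.

[2] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *Conference on Learning Theory*, 2021.

[3] H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[4] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

[5] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

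[6] A. Elisseeff, T. Evgeniou, and M. Pontil. Stability of randomized learning algorithms. *Journal of Machine Learning Research*, 6, 2005.

[7] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Neural Information Processing Systems*, 2016.

[8] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

[9] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

[10] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability*, 2(1), 1974.

[11] A. Koloskova, N. Doikov, S. Stich, and M. Jaggi. On convergence of incremental gradient for non-convex smooth functions. In *International Conference on Machine Learning*, 2024.

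[12] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931, 2024.

[13] B. London. Generalization bounds for randomized learning with application to stochastic gradient descent. In *NIPS Workshop on Optimizing the Optimizers*, 2016.

[14] B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. In *Neural Information Processing Systems*, 2017.

[15] Y. Lu, S. Meng, and C. De Sa. A general analysis of example-selection for stochastic gradient descent. In *International Conference on Learning Representations*, 2022.

[16] K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. In *Neural Information Processing Systems*, 2020.

[17] M. Mohri and A. Rostamizadeh. Stability bounds for stationary $\varphi$-mixing and $\beta$-mixing processes. *Journal of Machine Learning Research*, 11, 2010.

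[18] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

[19] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[20] S. Park, U. Şimşekli, and M. Erdogdu. Generalization bounds for stochastic gradient descent via localized $\varepsilon$-covers. arXiv:2209.08951, 2022.

[21] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11, 2010.

[22] A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

[23] S. Zhou, Y. Lei, and A. Kabán. Toward better PAC-Bayes bounds for uniformly stable algorithms. In *Neural Information Processing Systems*, 2023.

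## A Supplemental Material

We use one standard fact repeatedly [3]. If $f$ is convex and $s$-smooth on $\mathbb R^d$, then

$$\|\nabla f(u)-\nabla f(v)\|^2\le s\,\langle\nabla f(u)-\nabla f(v),u-v\rangle,$$

and a gradient step of size at most $1/s$ is nonexpansive.

### A.1 Proof of Proposition 1

Take a prime $q\ge T$ and $\Theta=\mathbb F_q^T$. Let $C_0$ consist of the words $(f(1),\dots,f(T))$ with $f$ a polynomial of degree below $k$, and let $C_1=C_0+(t^k)_{t\le T}$. The uniform distribution on either set is $k$-wise uniform [10], and hence so is their equal mixture $\mathbb P$. A word of $C_0$ and a word of $C_1$ agree in at most $k$ places.

With $D_{\mathrm H}$ the Hamming distance, put $g(\theta)=\min\{1,D_{\mathrm H}(\theta,C_0)/(T-k)\}$. This is $0$ on $C_0$ and $1$ on $C_1$. Let $\mathbb D$ be uniform on $[0,1]$. Let $\mathcal A(S,\theta)$ have loss $g(\theta)$ at the points of $S$ and $1/2$ elsewhere.

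The $\mathbb P$-averaged loss is identically $1/2$, so $\beta_{\mathcal Z}=0$. Also $\beta_\Theta\le1/(T-k)$, and $G(S,\theta)=1/2$ for $\theta\in C_0$. □

### A.2 Proof of Theorem 1

The points $\bar{\mathbf w}_t$ lie in $\mathcal H$, since each is an average of updates. Put $y_t=\alpha_t(\mathbf w_t-\bar{\mathbf w}_t)$ and $Y_t=\mathbb E\|y_t\|^2$. Equation 1 gives

$$y_t=y_{t-1}-h_t-\xi_t,\qquad y_0=0, \tag{3}$$

where

$$\begin{aligned}
h_t&=\nabla L(\mathbf w_{t-1},X_t)-\nabla L(\bar{\mathbf w}_{t-1},X_t)-\gamma(\mathbf w_{t-1}-\bar{\mathbf w}_{t-1}),\\
\xi_t&=\nabla L(\bar{\mathbf w}_{t-1},X_t)-\nabla F(\bar{\mathbf w}_{t-1}).
\end{aligned}$$

The vector $\xi_t$ is a centered function of $X_t$ alone, and $\mathbb E\|\xi_t\|^2\le\lambda^2$.

Let $\epsilon_t=\sigma/\alpha_t$. Since $\alpha_t\ge\sigma$ and $\alpha_t\ge t\alpha_T/T$,

$$\frac{\sigma-\gamma}{\alpha_{t-1}}\le\epsilon_t\le\min\{1,\kappa/t\}.$$

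The function $L(\cdot,z)-\frac\gamma2\|\cdot\|^2$ is convex and $(\sigma-\gamma)$-smooth. Therefore $y_t=\Phi_t(y_{t-1},X_t)$ for a deterministic map $\Phi_t$ that is nonexpansive in its first argument, and

$$\|h_t\|^2\le\epsilon_t\langle h_t,y_{t-1}\rangle,\qquad\|y_{t-1}-h_t\|\le\|y_{t-1}\|,\qquad\|h_t\|\le2\lambda. \tag{4}$$

For the last inequality, write $h_t=g-\gamma\Delta$, with $g$ the gradient difference and $\Delta=\mathbf w_{t-1}-\bar{\mathbf w}_{t-1}$. Strong convexity gives $\langle g,\Delta\rangle\ge\gamma\|\Delta\|^2$, so $\|h_t\|\le\|g\|\le2\lambda$.

The first lemma uses windows and shifted iterates, as in analyses of shuffled SGD [16, 11].

**Lemma 1.** *Let $N=\max\{1,\min\{\sqrt\kappa,T^{1/3}\}\}$. Under pairwise independence, $Y_t\le32\lambda^2TN$ for all $t\le T$.*

*Proof.* Consider a window $(a,a']\subseteq(0,T]$ of length at most $m=\lfloor a/N\rfloor+1$. Set $\Xi_r=\sum_{j=r}^{a'}\xi_j$ and $u_r=y_{r-1}-\Xi_r$. Then $u_{r+1}=u_r-h_r$ and $u_{a'+1}=y_{a'}$. By Equation 4 and $\epsilon_r\le1$,

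$$\|u_{r+1}\|^2-\|u_r\|^2\le2\langle\Xi_r,h_r\rangle-\frac{\|h_r\|^2}{\epsilon_r}\le\min\{\epsilon_r\|\Xi_r\|^2,\ 4\lambda\|\Xi_r\|\}.$$

Pairwise independence gives $\mathbb E\|\Xi_r\|^2\le\lambda^2m$. Summing over the window,

$$Y_{a'}\le(\sqrt{Y_a}+\lambda\sqrt m)^2+\lambda^2m\min\{\epsilon_{a+1}m,\ 4\sqrt m\}.$$

If $N\ge\sqrt\kappa$, then $\epsilon_{a+1}m\le\kappa/N+1\le2N$. Otherwise $N=T^{1/3}$, so $m\le2N^2$ and $4\sqrt m\le6N$. In both cases the minimum is at most $6N$.

Suppose $Y_a\le16\lambda^2Na$. Since $a<Nm$,

$$Y_{a'}\le16\lambda^2Na+\lambda^2m(8N+1+6N)\le16\lambda^2N(a+m).$$

Start at $a=0$ and use consecutive windows of full length, truncating the last one at $t$. In that window, $a+m\le2T$. □

**Lemma 2.** *If $4\le k\le T$, then $Y_t\le80\lambda^2T\sqrt{T/k}$ for all $t\le T$.*

*Proof.* For a random vector $y$, write $|y|^2=\mathbb E\|y\|^2$. Let $\Pi_A$ denote conditional expectation given $(X_i)_{i\in A}$. Whenever $|A\cup A'|\le k$, we have $\Pi_A\Pi_{A'}=\Pi_{A\cap A'}$. Consequently the operators

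$$\Lambda_B=\sum_{C\subseteq B}(-1)^{|B\setminus C|}\,\Pi_C,\qquad|B|\le k/2,$$

are mutually orthogonal projections, and $\Pi_A=\sum_{B\subseteq A}\Lambda_B$ for $|A|\le k/2$. Each of these identities involves at most $k$ variables, so it is an instance of the usual Hoeffding decomposition [5]. Bessel's inequality gives $\sum_{|B|\le k/2}|\Lambda_By|^2\le|y|^2$.

*The reservoir.* Let $K=\lfloor k/2\rfloor-1\ge k/5$ and $p=\frac12\sqrt{K/T}$. Start with $K$ empty slots. At step $t$, with probability $p$, write $t$ into a uniformly chosen slot, erasing its contents. These choices are independent of each other and of the examples.

Let $A_t$ be the set of stored indices, and let $D_t=\Pi_{A_{t-1}\cup\{t\}}-\Pi_{A_{t-1}}$, which is an orthogonal projection. With $\mathbb E_A$ denoting the average over the reservoir, define

$$V_t=\mathbb E_A|(I-\Pi_{A_t})y_t|^2,\qquad j_t=\big(\mathbb E_A|D_ty_{t-1}|^2\big)^{1/2},\qquad\bar j=\frac1T\sum_{t=1}^Tj_t.$$

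*Growth of $Y_t$.* The example $X_t$ is independent of those indexed by $A_{t-1}$, so $D_t\xi_t=\xi_t$. Hence $-\mathbb E\langle y_{t-1},\xi_t\rangle\le\lambda j_t$. Expanding Equation 3 and using Equation 4,

$$Y_t\le Y_{t-1}-2\mathbb E\langle y_{t-1},\xi_t\rangle+2\mathbb E\langle h_t,\xi_t\rangle+\lambda^2\le Y_{t-1}+2\lambda j_t+5\lambda^2 .$$

Thus

$$\max_{t\le T}Y_t\le T(2\lambda\bar j+5\lambda^2). \tag{5}$$

*Change in $V_t$.* Fix $A=A_{t-1}$ and put $A^+=A\cup\{t\}$. The vector $\Phi_t(\Pi_{A^+}y_{t-1},X_t)$ depends only on the examples indexed by $A^+$. Conditional expectation is the best predictor of this kind, and $\Phi_t$ is nonexpansive, so

$$|(I-\Pi_{A^+})y_t|^2\le|(I-\Pi_{A^+})y_{t-1}|^2=|(I-\Pi_A)y_{t-1}|^2-|D_ty_{t-1}|^2. \tag{6}$$

The quantity $|(I-\Pi_{A_t})y_t|^2$ exceeds the left side of Equation 6 by the following amounts.

- If $t$ is not stored, the excess is $|D_ty_t|^2\le(|D_ty_{t-1}|+3\lambda)^2$, since $|y_t-y_{t-1}|\le3\lambda$.
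- If $t$ enters an empty slot, the excess is zero.
- If $t$ replaces $i$, the excess is $\sum_{B:\,i\in B\subseteq A^+}|\Lambda_By_t|^2$.

Any $\ell$ given indices are all in the reservoir with probability at most $p^\ell$, and $\ell p^\ell\le p$ because $p\le1/2$. Conditioned on storing $t$, the expected excess is therefore

$$\frac1K\sum_{|B|\le k/2}|B\setminus\{t\}|\ \Pr\{B\setminus\{t\}\subseteq A_{t-1}\}\ |\Lambda_By_t|^2\le\frac{pY_t}K .$$

Combining the cases,

$$V_t-V_{t-1}\le-j_t^2+(1-p)(j_t+3\lambda)^2+\frac{p^2Y_t}K\le-pj_t^2+6\lambda j_t+9\lambda^2+\frac{Y_t}{4T}.$$

*Conclusion.* Sum over $t$, using $V_0=0\le V_T$, Jensen's inequality and Equation 5. This gives

$$p\bar j^2\le6.5\,\lambda\bar j+10.25\,\lambda^2,$$

and hence $\bar j\le8\lambda/p$. By Equation 5,

$$Y_t\le\lambda^2T\big(32\sqrt{T/K}+5\big)\le80\lambda^2T\sqrt{T/k}.\qquad\square$$

Since $\sqrt\nu=\min\{N,\sqrt{T/k}\}$, the two lemmas prove Theorem 1 for $k\ge4$. For $k\in\{2,3\}$ we have $N\le\sqrt{3\nu}$, and Lemma 1 suffices. □

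### A.3 Technical Lemma: A Code with Small Overlaps

We need codewords that share few symbols, even at different positions. Call a word *simple* if its symbols are distinct.

**Lemma 3.** *Let $2\le k\le T$, and let $q>T^4$ be prime. There is a code $\mathcal C\subseteq\mathbb F_q^T$ whose uniform distribution is $k$-wise uniform, and in which any two distinct simple words share at most $13k$ symbols. A random word is simple with probability at least $1-1/(2T^2)$.*

*Proof.* For offsets $o_1,\dots,o_T$, let $\mathcal C=\{(f(t)+o_t)_{t\le T}:\deg f<k\}$. Polynomial interpolation gives $k$-wise uniformity [10]. A symbol therefore repeats with probability at most $T^2/(2q)$.

Choose the offsets independently and uniformly. Fix polynomials $f,f'$ and $4k$ pairs $(s,t)$ whose $8k$ entries are distinct. The equations $f(s)+o_s=f'(t)+o_t$ all hold with probability $q^{-4k}$. Since $q^{2k}T^{8k}q^{-4k}<1$, some choice of offsets admits no such configuration. Fix that choice.

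Let $x\ne x'$ be simple words. Fewer than $k$ positions have $x_t=x'_t$. Draw an arc $s\to t$ whenever $s\ne t$ and $x_s=x'_t$. By simplicity, each arc shares an endpoint with at most two others. Among any $12k$ arcs we could thus greedily select $4k$ with disjoint endpoints, which is impossible. □

### A.4 Proof of Theorem 2

Replacing $L(\mathbf w,z)$ by $u^2L(\mathbf w/u,z)$ multiplies $\lambda$ and the iterates by $u$, and preserves $\gamma$ and $\sigma$. We may therefore take $\lambda=4$. Write $\alpha=\alpha_T$.

Choose a prime $q\in(T^4,2T^4]$, and let the visited sequence $x$ be uniform on the code of Lemma 3. Index the standard basis $(e_z)$ of $\mathbb R^q$ by $\mathbb F_q$. Start at $\mathbf w_0=0$, with the loss

$$L(\mathbf w,z)=\varphi_z(\mathbf w)-\langle e_z-\mathbf 1/q,\mathbf w\rangle+\tfrac\gamma2\|\mathbf w\|^2. \tag{7}$$

Each $\varphi_z$ will be nonnegative, convex, $1$-Lipschitz and $(\sigma-\gamma)$-smooth, with $\varphi_z(0)=0$.

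The first two terms of Equation 7 together have gradient norm at most $2$. Assumption 1 thus holds with $\mathcal H$ the ball of radius $2/\gamma$, or $\mathbb R^q$ if $\gamma=0$. For $\gamma>0$, we have $|L|=O(1/\gamma)$ on $\mathcal H$, and adding a constant gives the claim about $M$.

The linear term averages to zero, so $F\ge F(0)=0$ and $\bar{\mathbf w}_t=0$. The vectors $y_t=\alpha_t\mathbf w_t$ satisfy

$$y_t=\Psi_t(y_{t-1})+e_{x_t}-\mathbf 1/q,\qquad\Psi_t(y)\triangleq y-\nabla\varphi_{x_t}(y/\alpha_{t-1}). \tag{8}$$

Each $\Psi_t$ is nonexpansive and fixes $0$. The quantity in (b) is

$$G=\frac1q\sum_z\varphi_z(\mathbf w_T)-\frac1T\sum_t\varphi_{x_t}(\mathbf w_T)+\langle\bar e,\mathbf w_T\rangle, \tag{9}$$

where $\bar e=\frac1T\sum_te_{x_t}-\mathbf 1/q$. For a simple word, $\|\bar e\|^2=1/T-1/q$.

**The case $\nu<\nu_0$.** Since $T/k\ge\nu_0$, either $\kappa$ or $T$ is bounded by an absolute constant, so $\Gamma=O(\beta)$. Take $\varphi_z=0$. Then $y_T=T\bar e$ and $G=\|y_T\|^2/(\alpha T)\ge0$. Simple words have $\|y_T\|^2\ge T/2$, which proves (a) and (b).

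From now on, $\nu\ge\nu_0$.

**Step 1: Parameters.** Set

$$\zeta=10^{-7},\quad N=\lfloor10^{-6}\sqrt\nu\rfloor\ge100,\quad m=\lfloor T/(5N)\rfloor,\quad t_0=\lceil\zeta T\rceil,\quad b=\sigma/2 .$$

Since $\kappa\ge2$, we have $\gamma\le\sigma/2$, and so $b\le\sigma-\gamma$. Also $t_0\le2\zeta T$ and $\alpha_{t_0}\ge\zeta\alpha$. From $m\ge T/(6N)$, $b=\kappa\alpha/(2T)$ and $N^2\le10^{-12}\min\{T^{2/3},\kappa,T/k\}$, we get

$$m\ge9N^2,\qquad mb\ge72N\alpha,\qquad\zeta m\ge624\,kN. \tag{10}$$

Immediately after time $t_0$, place consecutive blocks $I_1,J_1,I_2,\dots,J_{N-1},I_N$, each of length $m$. They end by time $T/2$.

**Step 2: An ideal trajectory.** Fix a simple word $x$. Put $a_i=(i+1)/2\in[1,N]$, and define the orthonormal vectors $U_i=m^{-1/2}\sum_{t\in I_i}e_{x_t}$. For $i<N$ and $0\le\ell\le m$, let

$$u_{i,\ell}=\rho_{i,\ell}\Big(\cos\frac{\pi\ell}{2m}\,U_i+\sin\frac{\pi\ell}{2m}\,U_{i+1}\Big),\qquad\rho_{i,\ell}=\sqrt m\Big(a_i-\frac\ell{2m}\Big).$$

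If $t$ is the $\ell$-th time of $J_i$, set $g_t=u_{i,\ell-1}-u_{i,\ell}$. At all other times, set $g_t=0$. Define

$$v_t=0\quad(t\le t_0),\qquad v_t=v_{t-1}-g_t+e_{x_t}\quad(t>t_0).$$

By induction, the part of $v_t$ supported on the symbols of the $I$-blocks equals $a_i\sqrt m\,U_i$ at the end of $I_i$. Indeed, during $J_i$ it moves along $u_{i,\ell}$ to $(a_i-\frac12)\sqrt m\,U_{i+1}$, and the block $I_{i+1}$ then adds $\sqrt m\,U_{i+1}$. After $I_N$ it stays at $a_N\sqrt m\,U_N$. Every other coordinate of $v_t$ is $0$ or $1$. In particular, all coordinates lie in $[0,N]$.

Let $t$ be the $\ell$-th time of $J_i$. At this step the radius drops by $1/(2\sqrt m)$ and the angle advances by $\pi/(2m)$. Hence $\|g_t\|\le(1+\pi a_i)/(2\sqrt m)$, and

$$\langle g_t,v_{t-1}\rangle=\langle g_t,u_{i,\ell-1}\rangle\ge\rho_{i,\ell-1}(\rho_{i,\ell-1}-\rho_{i,\ell})\ge\tfrac12(a_i-\tfrac12).$$

As $g_t$ lies in the span of $U_i$ and $U_{i+1}$, it follows that

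$$\|g_t\|\le\frac{3a_i}{\sqrt m}\le1,\qquad\|g_t\|_\infty\le\frac{3a_i}m,\qquad\langle g_t,v_{t-1}\rangle\ge\frac{a_i}4. \tag{11}$$

**Step 3: The loss.** For each simple word $x$, define the *anchors*

$$p_t(x)=\frac{v_{t-1}}{\alpha_{t-1}}-\frac{g_t}b\quad(t>t_0),\qquad p_*(x)=\frac{v_T}\alpha .$$

They are supported on the symbols of $x$. By Equations 10 and 11, their coordinates have absolute value at most $2N/\alpha_{t_0}\le2N/(\zeta\alpha)$.

Let $C_z$ be the convex hull of $0$ and the following anchors, as $x$ ranges over all simple words:

- $p_t(x)$, whenever $t>t_0$ and $x_t=z$;
- $p_*(x)$, whenever $x_t=z$ for some $t\notin J_{N-1}$.

Set $\varphi_z(\mathbf w)=\psi(\operatorname{dist}(\mathbf w,C_z))$, where $\psi(r)=br^2/2$ for $r\le1/b$ and $\psi(r)=r-1/(2b)$ otherwise. This is a Moreau envelope of the distance to a convex set. It is therefore convex, $1$-Lipschitz and $b$-smooth [3]. Its gradient is zero on $C_z$, and elsewhere

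$$\nabla\varphi_z(\mathbf w)=\min\Big\{b,\frac1{\operatorname{dist}(\mathbf w,C_z)}\Big\}\,(\mathbf w-\operatorname{proj}_{C_z}\mathbf w). \tag{12}$$

We also record that

$$\psi(r)\ge\tfrac12\min\{br^2,r\},\qquad u^2\psi(r)\le\psi(ur)\le u\,\psi(r)\quad(0\le u\le1). \tag{13}$$

**Step 4: The loss has the prescribed gradients.** We claim that, for every simple $x$ and every $t>t_0$,

$$\nabla\varphi_{x_t}(v_{t-1}/\alpha_{t-1})=g_t. \tag{14}$$

If $g_t=0$, then $v_{t-1}/\alpha_{t-1}=p_t(x)\in C_{x_t}$, and the claim follows.

Otherwise $t\in J_i$ for some $i$. Since $\|g_t\|\le1$, by Equation 12 it suffices to show that $p_t(x)$ is the projection of $v_{t-1}/\alpha_{t-1}$ onto $C_{x_t}$. This means showing $\langle g_t,p\rangle\le\langle g_t,p_t(x)\rangle$ for every generator $p$ of $C_{x_t}$. By Equations 10 and 11,

$$\langle g_t,p_t(x)\rangle\ge\frac{a_i}{4\alpha}-\frac{9a_i^2}{mb}\ge\frac{a_i}{8\alpha}.$$

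This settles $p=0$. If $p$ is an anchor of a different word, Lemma 3 and Equation 10 give

$$\langle g_t,p\rangle\le13k\cdot\frac{3a_i}m\cdot\frac{2N}{\zeta\alpha}\le\frac{a_i}{8\alpha}.$$

Since $x$ is simple, its only other anchor that can generate $C_{x_t}$ is $p_*(x)$, and this requires $i\le N-2$. In that case $p_*(x)$ vanishes on the symbols of $I_i\cup I_{i+1}$, so $\langle g_t,p_*(x)\rangle=0$. This proves Equation 14.

**Step 5: SGD tracks the ideal trajectory.** Fix a simple $x$. Let $\tilde y_t=\Psi_t(\tilde y_{t-1})+e_{x_t}$, with $\tilde y_0=0$. By Equation 8 and nonexpansiveness, $\|y_t-\tilde y_t\|\le T/\sqrt q\le1$.

First consider $t\le t_0$. By Equation 12 and $b\le\alpha_{t-1}$, the point $\Psi_t(y)$ is a convex combination of $y$ and a point of $\alpha_{t-1}C_{x_t}$. The coordinates of the latter point are at most $2N$. By induction, $\Psi_t(\tilde y_{t-1})$ is at most $2N$ in every coordinate whose symbol was not visited before time $t$. This includes the coordinate $x_t$. Since $\|\Psi_t(y)\|\le\|y\|$,

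$$\|\tilde y_t\|^2\le\|\tilde y_{t-1}\|^2+4N+1 .$$

Thus $\|\tilde y_t-v_t\|^2\le5Nt_0\le10^{-6}NT$ for all $t\le t_0$.

For $t>t_0$, Equation 14 says that $v_t=\Psi_t(v_{t-1})+e_{x_t}$. Hence $\|\tilde y_t-v_t\|$ does not increase after $t_0$. Define

$$r\triangleq\frac{a_N\sqrt m}\alpha\ \ge\ \frac{N\sqrt m}{2\alpha}\ \ge\ \frac{\sqrt{NT}}{5\alpha}.$$

We have shown that, for all $t\le T$,

$$\|y_t-v_t\|\le\frac{\sqrt{NT}}{1000}+1\le\frac{\alpha r}{100}. \tag{15}$$

In particular, $\langle U_N,\mathbf w_T\rangle\ge0.99\,r$. Since $N$ is of order $\sqrt\nu$, this proves (a) for simple words. Moreover $\|v_T\|^2\le\alpha^2r^2+T$, so $\|\mathbf w_T\|\le2r$.

**Step 6: The risks.** Suppose $z$ does not occur in $x$. Every anchor generating $C_z$ then belongs to a different word. By Lemma 3 and Equation 10, each $p\in C_z$ satisfies

$$\langle U_N,p\rangle\le\frac{13k}{\sqrt m}\cdot\frac{2N}{\zeta\alpha}\le\frac r{100}. \tag{16}$$

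Therefore $\operatorname{dist}(\mathbf w_T,C_z)\ge0.98\,r$. Such $z$ make up a fraction $1-T/q\ge0.99$ of the examples, so Equation 13 gives

$$F(\mathbf w_T)\ge\frac1q\sum_z\varphi_z(\mathbf w_T)\ge0.9\,\psi(r).$$

Now consider the visited examples. If $t\notin J_{N-1}$, then $p_*(x)\in C_{x_t}$, and Equation 15 gives $\varphi_{x_t}(\mathbf w_T)\le\psi(r)/100$. The remaining times make up a fraction at most $1/500$, and for them $\varphi_{x_t}(\mathbf w_T)\le\psi(2r)\le4\psi(r)$. The second average in Equation 9 is thus at most $\psi(r)/20$.

Finally, $br\ge\kappa\sqrt N/(10\sqrt T)$, so $\min\{br,1\}\ge80/\sqrt T$. By Equation 13,

$$|\langle\bar e,\mathbf w_T\rangle|\le2r/\sqrt T\le\psi(r)/20 .$$

Hence both $G$ and $F(\mathbf w_T)-\min F$ are at least

$$\frac{\psi(r)}2\ge\frac1{4\alpha}\min\Big\{\frac{\kappa N}{50},\frac{\sqrt{NT}}5\Big\}=\Omega(\Gamma). \tag{17}$$

Suppose $\gamma=0$, so that $\alpha_t=\alpha$ for all $t$. We have $\langle U_N,v_t\rangle\ge0$ at all times, and $\langle U_N,v_t\rangle=\alpha r$ for $t>T/2$. A monotone average $\mathbf w$ puts weight at least $1/2$ on the latter times. Equations 15 and 16 then give $\operatorname{dist}(\mathbf w,C_z)\ge0.48\,r$ for every $z$ outside $x$, so $F(\mathbf w)\ge\psi(r)/5$.

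This proves (a)–(c) for simple words, and hence with the stated probability.

The quantities in (a) and (c) are nonnegative, so their bounds also hold in expectation, after decreasing $c$. For (b), every word has $|G|\le4\|\mathbf w_T\|\le8T/\alpha$. Words that are not simple thus contribute at least $-4/(\alpha T)$ to $\mathbb E\,G$, which is negligible next to Equation 17. □

### A.5 Proofs of the Risk Bounds

**Proof of Theorem 3.** View $G=R-\hat R$ as a function of $\mathbf w$, and let $\Delta=\mathbf w_T-\bar{\mathbf w}_T$. The point $\bar{\mathbf w}_T$ is deterministic. Hence $\mathbb E\,G(\bar{\mathbf w}_T)=0$, and pairwise independence gives $\mathbb E\|\nabla G(\bar{\mathbf w}_T)\|^2\le\lambda^2/n$. For a loss in $[0,M]$, it also gives $\mathbb E|G(\bar{\mathbf w}_T)|\le M/(2\sqrt n)$.

Both $R$ and $\hat R$ are convex, $\sigma$-smooth, and $\lambda$-Lipschitz on $\mathcal H$. Therefore

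$$|G(\mathbf w_T)-G(\bar{\mathbf w}_T)|\le\min\Big\{2\lambda\|\Delta\|,\ \|\nabla G(\bar{\mathbf w}_T)\|\,\|\Delta\|+\frac\sigma2\|\Delta\|^2\Big\}.$$

By Theorem 1 and the Cauchy–Schwarz inequality, the expectation is at most

$$\min\{18\beta\sqrt T\nu^{1/4},\ 9\beta\nu^{1/4}+40\beta\kappa\sqrt\nu\}\le40\,\Gamma .$$

This proves both upper bounds. The lower bound is Theorem 2(b). □

**Proof of Corollary 1.** Put $\tau=\eta T=\kappa$ and $\tau_*=\max\{T^{2/7},(kT)^{1/6}\}\le T^{1/3}$. The claimed rate is $1/\tau_*$. Fix a monotone average.

For the upper bound, the standard analysis of gradient descent shows that $F(\bar{\mathbf w}_t)$ is nonincreasing and that $\sum_t(F(\bar{\mathbf w}_t)-\min F)\le1/(2\eta)$. Any nondecreasing weights therefore give a weighted error of at most $1/(2\tau)$. Smoothness and the inequality $\|\nabla F\|^2\le2(F-\min F)$ imply

$$F(\mathbf w_t)-\min F\le2\big(F(\bar{\mathbf w}_t)-\min F\big)+\|\mathbf w_t-\bar{\mathbf w}_t\|^2 .$$

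By convexity and Theorem 1, the expected error is at most $1/\tau+80\tau^2\sqrt\nu/T$. At $\tau=\tau_*$ we have $\nu=\min\{\tau_*,T/k\}$, and

$$\frac{\tau_*^2\sqrt\nu}T=\frac1{\tau_*}\min\Big\{\frac{\tau_*^{7/2}}T,\frac{\tau_*^3}{\sqrt{kT}}\Big\}=\frac1{\tau_*}. \tag{18}$$

The error is thus at most $81/\tau_*$.

For the lower bound, first suppose $\tau\le\tau_*$. Use the deterministic loss $w^2/(4\tau_*)$, with $w_0=1$ and $\mathcal H=[-1,1]$. Every iterate is at least $1/2$, so the error is at least $1/(16\tau_*)$.

Now suppose $\tau>\tau_*$. For small enough $c'$, the condition $2\le k\le c'T$ ensures $\nu\ge\nu_0$. Let $W=\tau^2\sqrt\nu/T$. This quantity increases with $\tau$, so $W\ge1/\tau_*$ by Equation 18. Theorem 2(c) gives an error of at least $c\,\Gamma\ge c\min\{\sqrt W,W\}\ge c/\tau_*$. □

**Proof of Corollary 2.** Let $\bar{\mathbf w}_t(S)$ be full-batch gradient descent on $S$. For datasets differing in one example, the rescaled updates are nonexpansive and differ by at most $2\lambda/n$ per step. This deterministic algorithm is therefore $\varepsilon$-uniformly stable with $\varepsilon=2\beta T/n$.

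By [19, Corollary 1], an $\varepsilon$-uniformly stable algorithm with loss in $[0,M]$ satisfies, with probability at least $1-\delta$ over i.i.d. data,

$$|G|\le e\Big(33\,\varepsilon\ln\frac{e^2}\delta+M\sqrt{\frac2n\ln\frac{e^2}\delta}\Big).$$

For every $S$ and every $k$-wise uniform $\mathbb Q$, Theorem 1 applies with $\mu$ the empirical distribution. It gives

$$G(S,\mathbb Q)-G(\bar{\mathbf w}_T(S))\le2\lambda\,\mathbb E_{\theta\sim\mathbb Q}\|\mathbf w_T-\bar{\mathbf w}_T(S)\|\le18\,\beta\sqrt T\,\nu^{1/4}.$$

Adding the two bounds completes the proof. □
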